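# Exact limit theorems for the Brier game and for arbitrary games of prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vovk proved that, in the Brier game, an expert who is not outperformed by an infinite amount obeys the strong law of large numbers and the upper half of the law of the iterated logarithm, and that two such experts agree asymptotically. He asked for the weakest conditions on a game under which each result holds. We replace his iterated-logarithm inequality by a two-sided equality, in which the variance is the expert's own loss and the remainder $o(\sqrt T)$ is optimal. We then answer his question. Let $f(c)$ be the cost of imitating a bet of size $c$ on the expert's error. For an arbitrary finite-valued loss function, the strong law holds if and only if $f(c)=o(c)$, and the law of the iterated logarithm holds if and only if $f(c)=O(c^2\ln\ln(1/c))$. For an arbitrary bounded loss function, the theorem of agreement holds if and only if the game is mixable and satisfies a quadratic convexity condition.

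*Keywords:* Law of the iterated logarithm; Mixability; Prediction with expert advice

## 1. Introduction

An expert can be judged without any assumption about how the outcomes are generated: we watch her predictions and try to do better. Vovk [10] discovered that this comparison supports limit theorems similar to those of probability theory. Suppose a weather forecaster announces $\gamma_t\in[0,1]$ on day $t$, the outcome is $\omega_t\in[0,1]$, and she pays the Brier loss $(\omega_t-\gamma_t)^2$. A learner sees her forecast and then issues his own. He has a strategy under which either his cumulative advantage tends to infinity or

$$\limsup_{T\to\infty}\frac{|S_T|}{\sqrt{T\ln\ln T}}\leqslant\frac1{\sqrt2},\qquad\text{where } S_T=\sum_{t=1}^T(\omega_t-\gamma_t) \tag{1}$$

[10, Theorem 5]. In particular, a forecaster who survives the comparison has $S_T/T\to0$.

The constant in (1) is that of a fair coin, so the bound is the same in a desert as in a place where rain is unpredictable. It also gives no lower estimate. We show that (1) can be strengthened to

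$$\limsup_{T\to\infty}\frac{\pm S_T-\sqrt{2V_T\ln\ln T}}{\sqrt T}=0, \tag{2}$$

where $V_T$ is the forecaster's own cumulative loss (Theorem 4). This holds for both signs and requires no assumption about the growth of $V_T$.

Section 9 of [10] poses the problem of finding the weakest conditions on a game under which each limit theorem of that paper remains true. We solve it for the strong law and for (1), assuming only that losses are finite and non-negative (Theorems 3 and 8). For the law of the iterated logarithm there is a dichotomy: either the learner can enforce (1) as it stands, or his opponents can make its left-hand side infinite. We also solve the problem for the theorem of agreement when losses are bounded (Theorem 9). Mixability, the property behind the proofs in [10], turns out to be necessary for agreement, but neither necessary nor sufficient for (1).

Sharp pathwise laws of the iterated logarithm are known for games in which a gambler bets at no cost. See Shafer and Vovk [8], the integral test of Sasai et al. [7], and the variance-adaptive upper bounds of Orabona [5] and Agrawal and Ramdas [2]. These results assume that the gambler does not become infinitely rich, which is more than we know about our forecaster. If $\omega_t=0$ and $\gamma_t=t^{-2/3}$, her total Brier loss is finite, yet a gambler can win an unbounded amount from her. (Vovk [11] studies this gap between loss functions.) Sub-Gaussian mixtures [6, 1] can be used in the Brier game with the variance bound $T/4$, but they give upper estimates only. For the theorem of agreement the closest work is that of Dawid and Vovk [4], who obtained the sufficient conditions. Our contribution there is their necessity.

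The main idea is as follows. The learner simulates a gambler, but shows him forecasts that have been shifted slightly in the direction of his current bet. The shift more than pays for imitating the bet. If the learner's advantage does not tend to infinity, then the gambler fails and the shifts are small as well. In the Brier game this splits the expert's errors into a sequence obeying any prescribed law of the betting game and a square-summable sequence (Lemma 13). We apply this to the law proved in [7], which is the only substantial result we use without proof.

## 2. Main definitions

A *game* is a triple $(\Omega,\Gamma,\lambda)$, where $\Omega$ and $\Gamma$ are non-empty subsets of $[0,1]$ and $\lambda:\Omega\times\Gamma\to[0,\infty)$ is any function. No continuity, convexity or measurability is assumed. The protocol is that of [10]. At each trial $t=1,2,\ldots$:

1. Expert $i$ announces $\gamma_t^{(i)}\in\Gamma$, for each $i$;
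2. Learner announces $\gamma_t^{\mathrm L}\in\Gamma$;
3. Nature announces $\omega_t\in\Omega$.

All moves are public. A player who predicts $\gamma$ at trial $t$ loses $\lambda(\omega_t,\gamma)$, and $\mathrm{Loss}_T$ denotes the total over the first $T$ trials. Learner's *gain* over Expert $i$ is

$$G_T^{(i)}=\mathrm{Loss}_T(\text{Expert }i)-\mathrm{Loss}_T(\text{Learner}).$$

**Definition 1** (Vovk [10]). Expert $i$ is *adequate* for a play if $\liminf_{T\to\infty}G_T^{(i)}<\infty$.

A player or coalition *can guarantee* a property if it has a strategy all of whose plays have that property. When there is only one expert, we drop the index $i$ and write

$$x_t=\omega_t-\gamma_t,\qquad S_T=\sum_{t=1}^Tx_t,\qquad V_T=\sum_{t=1}^Tx_t^2,\qquad D_T=\sum_{t=1}^T\gamma_t(1-\gamma_t).$$

A bet of size $c$ on Expert's error would pay $\pm c(\omega-\gamma)$. Learner can only imitate such a bet, by replacing $\gamma$ with another prediction $\gamma'$.

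**Definition 2.** The *fee* for a bet of size $c>0$ is

$$f(c)=\max_{s=\pm1}\ \sup_{\gamma\in\Gamma}\ \inf_{\gamma'\in\Gamma}\ \sup_{\omega\in\Omega}\bigl(sc(\omega-\gamma)-\lambda(\omega,\gamma)+\lambda(\omega,\gamma')\bigr).$$

We always have $0\leqslant f(c)\leqslant c$. For the upper bound take $\gamma'=\gamma$. For the lower bound fix $\omega$, let $\gamma$ nearly minimize $\lambda(\omega,\cdot)$, and choose $s$ with $s(\omega-\gamma)\geqslant0$.

In the *Brier game*, $\Omega=\Gamma=[0,1]$ and $\lambda(\omega,\gamma)=(\omega-\gamma)^2$. Taking for $\gamma'$ the point of $[0,1]$ nearest to $\gamma+sc/2$ gives

$$f(c)\leqslant c^2/4. \tag{3}$$

## 3. Strong law of large numbers

The strong law holds exactly when the fee for a small bet is negligible compared with its size.

**Theorem 3.** *Consider any game. If $f(c)=o(c)$ as $c\to0$, Learner can guarantee*

$$\text{Expert is adequate}\ \Rightarrow\ \lim_{T\to\infty}S_T/T=0.$$

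*Otherwise, Expert and Nature can guarantee*

$$\text{Expert is adequate}\ \ \&\ \ \limsup_{T\to\infty}|S_T|/T>0.$$

For example, take $\Omega=\{0,1\}$, $\Gamma=[0,1]$ and $\lambda(\omega,\gamma)=|\omega-\gamma|$. The choice $\gamma=0$, $s=1$ gives $f(c)\geqslant\inf_{\gamma'}\max(\gamma',c-\gamma')\geqslant c/2$. This accounts for the failure of the strong law observed in [10, Section 8.9].

## 4. Law of the iterated logarithm

We begin with the Brier game, in which $V_T=\mathrm{Loss}_T(\text{Expert})$. A formula containing $\pm$ is asserted for each of the two signs.

**Theorem 4.** *In the Brier game Learner can guarantee that, if Expert is adequate, then*

$$\limsup_{T\to\infty}\frac{\pm S_T-\sqrt{2V_T\ln\ln T}}{\sqrt T}=0\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{\pm S_T-\sqrt{2D_T\ln\ln T}}{\sqrt T}\leqslant0,$$

*with equality in the second relation whenever all outcomes belong to $\{0,1\}$.*

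Since $D_T\leqslant T/4$, this implies (1). If an adequate expert's mean loss tends to $\sigma^2$, the upper and lower limits of $S_T/\sqrt{2T\ln\ln T}$ are exactly $\sigma$ and $-\sigma$. The remainder in Theorem 4 cannot be reduced.

**Proposition 5.** *For every positive function $r(T)=o(\sqrt T)$, Expert and Nature can guarantee in the Brier game that*

$$\text{Expert is adequate}\ \ \&\ \ \limsup_{T\to\infty}\frac{S_T-\sqrt{2V_T\ln\ln T}}{r(T)}=\infty.$$

In other games the size of the remainder is governed by the fee.

**Definition 6.** A *scale* is a function $b:(0,\infty)\to(0,\infty)$ such that, for some $\beta<1$,

$$k^{1/2}b(t)\leqslant b(kt)\leqslant k^\beta b(t)\qquad(k\geqslant1,\ t>0). \tag{4}$$

A scale is a continuous increasing bijection of $(0,\infty)$, and $b(t)/t$ decreases to $0$. Examples are $t^\beta$ with $\frac12\leqslant\beta<1$ and $\sqrt{t\ln\ln\max(t,16)}$.

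**Theorem 7.** *Consider any game and any scale $b$.*

(a) *If $f(1/b(t))=O(1/t)$ as $t\to\infty$, Learner can guarantee that, if Expert is adequate, then*

$$\limsup_{T\to\infty}\frac{\pm S_T-\sqrt{2V_T\ln\ln T}}{b(T)}=0 \tag{5}$$

*and*

$$\limsup_{T\to\infty}\frac{\pm S_T-\sqrt{2D_T\ln\ln T}}{b(T)}\leqslant0, \tag{6}$$

*with equality in* (6) *whenever all outcomes belong to $\{0,1\}$.*

(b) *Otherwise, Expert and Nature can guarantee that Expert is adequate and $\limsup_{T\to\infty}|S_T|/b(T)=\infty$.*

One choice of scale identifies all games in which Vovk's law of the iterated logarithm is true.

**Theorem 8.** *In any game, Learner can guarantee that every adequate Expert satisfies* (1) *if and only if*

$$f(c)=O\Bigl(c^2\ln\ln\frac1c\Bigr)\qquad(c\to0). \tag{7}$$

*If* (7) *fails, Expert and Nature can guarantee that Expert is adequate and the left-hand side of* (1) *is infinite.*

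## 5. Theorem of agreement

We now turn to games with two experts. Write $\lambda_\gamma=\lambda(\cdot,\gamma)$. Let $\Sigma$ be the set of functions $F:\Omega\to\mathbb R$ such that for every $\varepsilon>0$ some $\gamma$ satisfies $\lambda_\gamma\leqslant F+\varepsilon$. This set is closed under uniform limits, and contains every function that dominates one of its members.

The game is *mixable* if $\{e^{-\eta F}:F\in\Sigma\}$ is convex for some $\eta>0$. When $\Gamma$ is compact and $\lambda$ is continuous in $\gamma$, the slack $\varepsilon$ is unnecessary and this is the usual perfect mixability. Put

$$J(\gamma_1,\gamma_2)=\sup_{\gamma\in\Gamma}\inf_{\omega\in\Omega}\left(\frac{\lambda(\omega,\gamma_1)+\lambda(\omega,\gamma_2)}2-\lambda(\omega,\gamma)\right).$$

This is one quarter of the lower Hellinger distance of [4].

**Theorem 9.** *Consider any game with a bounded loss function.*

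(a) *Learner can guarantee*

$$\text{Experts 1 and 2 are adequate}\ \Rightarrow\ \sum_{t=1}^\infty\bigl(\gamma_t^{(1)}-\gamma_t^{(2)}\bigr)^2<\infty \tag{8}$$

*if and only if the game is mixable and there is $\kappa>0$ such that $J(\gamma_1,\gamma_2)\geqslant\kappa(\gamma_1-\gamma_2)^2$ for all $\gamma_1,\gamma_2$.*

(b) *Learner can guarantee*

$$\text{Experts 1 and 2 are adequate}\ \Rightarrow\ \gamma_t^{(1)}-\gamma_t^{(2)}\to0 \tag{9}$$

*if and only if the game is mixable and $\inf\{J(\gamma_1,\gamma_2):|\gamma_1-\gamma_2|\geqslant\delta\}>0$ for every $\delta>0$.*

For the Brier game, (8) is Theorem 8 of [10]. Implication (9) is called a level 3 Jeffreys theorem in [4], where it is shown to fail for the absolute loss. The "if" parts are essentially Propositions 5 and 6 of [4].

Under regularity conditions, mixability is known to characterize the games in which Learner can stay within $O(\ln n)$ of the best of $n$ experts [9]. That result does not give the "only if" parts, since (9) involves only two experts and does not ask for any bound on Learner's regret.

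## 6. Examples

Let $\Omega=\Gamma=[0,1]$, and let $H$ be convex and continuously differentiable on $[0,1]$. The *Bregman game* of $H$ has the loss function

$$\lambda(\omega,\gamma)=H(\omega)-H(\gamma)-H'(\gamma)(\omega-\gamma).$$

The Brier game corresponds to $H(p)=p^2$. Put $\ell(u)=\ln\ln(16/u)$ for $0<u\leqslant1$. This function is decreasing and exceeds $1$.

**Proposition 10.** *In a Bregman game,*

$$f(c)=\max_{\omega,\gamma}\bigl(c|\omega-\gamma|-\lambda(\omega,\gamma)\bigr). \tag{10}$$

*Condition* (7) *holds if and only if, for some $\kappa>0$ and all $\omega\neq\gamma$,*

$$\lambda(\omega,\gamma)\geqslant\kappa\,\frac{(\omega-\gamma)^2}{\ell(|\omega-\gamma|)}. \tag{11}$$

Lower bounds on a Bregman divergence in terms of distance are familiar from the study of proper losses; see Bao and Takatsu [3].

Suppose first that $H''$ is positive, increasing and bounded on $(0,1]$. As a function of $\theta=H'(\gamma)$, the loss has first derivative $\gamma-\omega$ and second derivative $1/H''(\gamma)$. So $e^{-\eta\lambda}$ is concave in $\theta$ for $\eta=1/\sup H''$, and the game is mixable. The formula $\lambda(\omega,\gamma)=\int_\gamma^\omega(\omega-u)H''(u)\,du$ gives, for $d=|\omega-\gamma|$,

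$$\lambda(\omega,\gamma)\geqslant\tfrac18d^2H''(d/4),\qquad\lambda(d,0)\leqslant\tfrac12d^2H''(d).$$

(For the first inequality, integrate over the middle half of the interval.) Here are two such mixable games.

- If $H''(p)=\ell(p)^{-\nu}$ with $\nu>0$, the law of the iterated logarithm holds exactly when $\nu\leqslant1$.
- If $H(p)=p^\nu$ with $\nu>2$, then $f(c)$ has the exact order $c^{\nu/(\nu-1)}$. By Theorem 7, Learner can enforce $S_T=o(T^{1-1/\nu})$ on adequate experts, and the exponent cannot be lowered.

Now take $H(p)=|p-\frac12|^{3/2}$. Then $H''>1$ away from $\frac12$, so $\lambda(\omega,\gamma)\geqslant(\omega-\gamma)^2/2$ and $f(c)\leqslant c^2/2$. By Theorem 7, the full conclusion of Theorem 4 holds in this game.

The game is not mixable, however. For $\omega\in\{0,1\}$,

$$-\frac1\eta\ln\frac{e^{-\eta\lambda(\omega,1/2+\varepsilon)}+e^{-\eta\lambda(\omega,1/2-\varepsilon)}}2=H(\omega)+\frac{\varepsilon^{3/2}}2-\frac1\eta\ln\cosh\frac{3\eta\sqrt\varepsilon}4,$$

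which is less than $H(\omega)$ for small $\varepsilon$. On the other hand, every $\gamma$ satisfies

$$\lambda(0,\gamma)+\lambda(1,\gamma)=H(0)+H(1)+2\lambda(\tfrac12,\gamma)\geqslant H(0)+H(1).$$

By Theorem 9, Learner cannot guarantee even the weak agreement (9).

## 7. Proofs

### 7.1. The betting game

We use an auxiliary game from [8]. Its player, Skeptic, starts with capital $K_0=1$. At trial $t$ he sees $\gamma_t\in[0,1]$, chooses a stake $M_t\in\mathbb R$, and then sees $y_t\in[-2,2]$. His capital becomes $K_t=K_{t-1}+M_ty_t$.

Skeptic *can force* a property of the sequence $(\gamma_t,y_t)$ if he has a strategy that keeps $K_t\geqslant0$ on all sequences and makes $K_t\to\infty$ on those violating the property. Requiring only $\sup_tK_t=\infty$ gives the same notion [8, Lemma 3.1]. By averaging strategies, he can force any finite conjunction of properties that he can force separately.

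Put

$$Y_T=\sum_{t=1}^Ty_t,\qquad A_T=\Bigl(\sum_{t=1}^Ty_t^2\Bigr)^{1/2},\qquad\psi_j(v)=\sqrt{2\ln\ln v+j\ln\ln\ln v},$$

the last for large $v$. The following is the integral test of [7] (Theorem 2.1 in the arXiv version), specialized to bounded moves, the upper-class function $\psi_4$ and the lower-class function $\psi_3$.

**Theorem 11** (Sasai et al. [7]). *Skeptic can force the following: if $A_T\to\infty$, then $Y_T<A_T\psi_4(A_T^2)$ for all large $T$ and $Y_T\geqslant A_T\psi_3(A_T^2)$ for infinitely many $T$.*

**Lemma 12.** *Skeptic can force*

$$\limsup_{T\to\infty}\frac{\pm Y_T-A_T\sqrt{2\ln\ln T}}{\sqrt T}=0\quad\text{and}\quad\sum_{t=1}^T(1-2\gamma_t)y_t=O\bigl(\sqrt{T\ln\ln T}\bigr). \tag{12}$$

**Proof.** We first show that the property in Theorem 11 implies the first relation with the plus sign.

If $A_T$ is bounded, then $|Y_T|\leqslant|Y_n|+\sqrt T(\sum_{t>n}y_t^2)^{1/2}$ for all $n\leqslant T$. Hence $Y_T=o(\sqrt T)$, and the relation holds.

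If $A_T\to\infty$, it suffices to check that

$$A_T\bigl(\psi_j(A_T^2)-\sqrt{2\ln\ln T}\bigr)=o(\sqrt T)\qquad(j=3,4).$$

For those $T$ with $A_T^2\leqslant\sqrt T$, the left-hand side is $O(T^{1/4}\sqrt{\ln\ln T})$. For the other large $T$ we have $\sqrt T<A_T^2\leqslant4T$, so $|\ln\ln A_T^2-\ln\ln T|\leqslant\ln2$. The expression in parentheses then tends to $0$, while $A_T\leqslant2\sqrt T$.

Skeptic can run the same strategy on $-y_t$ and on $\pm(1-2\gamma_t)y_t$, because these multipliers lie in $[-1,1]$ and are known before he bets. This gives the remaining assertions. □

### 7.2. Strategies for Learner

**Lemma 13.** *Let $c_0>0$, and let $h:[0,c_0]\to[0,\frac12]$ satisfy $h(0)=0$ and $f(c)<ch(c)$ for $0<c\leqslant c_0$. Let $\Pi$ be a property that Skeptic can force. Then Learner can guarantee the following. If Expert is adequate, there are numbers $c_t\in[-c_0,c_0]$ such that*

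$$\sum_{t=1}^\infty|c_t|\,h(|c_t|)<\infty \tag{13}$$

*and the sequence $(\gamma_t,y_t)$ has property $\Pi$, where*

$$y_t=x_t-m_t,\qquad m_t=2h(|c_t|)\operatorname{sign}c_t.$$

**Proof.** Take a strategy forcing $\Pi$ and halve its stakes. It still forces $\Pi$, and now $K_t\geqslant\frac12$ on all sequences. Put $\theta_t=M_t/K_{t-1}$, so that $K_t=K_{t-1}(1+\theta_ty_t)$. Since both $y_t=2$ and $y_t=-2$ are allowed, $|\theta_t|<\frac12$.

At trial $t$ Learner shows $\gamma_t$ to Skeptic, obtains $\theta_t$, and sets $c_t=c_0\theta_t$. By Definition 2 he can choose $\gamma_t^{\mathrm L}$ so that, for all $\omega$,

$$\lambda(\omega,\gamma_t)-\lambda(\omega,\gamma_t^{\mathrm L})\geqslant c_t(\omega-\gamma_t)-|c_t|h(|c_t|).$$

(If $c_t=0$ he copies Expert.) After Nature's move he reports $y_t=x_t-m_t$ to Skeptic. This is legal, because $|x_t|\leqslant1$ and $|m_t|\leqslant1$.

Since $c_tm_t=2|c_t|h(|c_t|)$,

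$$G_t-G_{t-1}\geqslant c_ty_t+|c_t|h(|c_t|)\geqslant c_0\ln(1+\theta_ty_t)+|c_t|h(|c_t|).$$

Summing over $t$, we obtain

$$G_T\geqslant c_0\ln K_T+\sum_{t=1}^T|c_t|h(|c_t|).$$

Both terms on the right are bounded below. If $\Pi$ fails, the first tends to infinity, and if (13) fails, the second does. In either case Expert is not adequate. □

In the Brier game, (3) allows $c_0=1$ and $h(c)=c/2$. Then $m_t=c_t$, and (13) says that $\sum_tm_t^2<\infty$. This is the decomposition mentioned in Section 1.

### 7.3. Strategies for Expert and Nature

Call a non-decreasing function $u:\{1,2,\ldots\}\to[0,\infty)$ *cheap* if for every $\varepsilon>0$ there are $c\in(0,\varepsilon]$ and $a\in(0,f(c))$ such that

$$c\,u(T)\leqslant\varepsilon+aT/2\qquad\text{for all }T. \tag{14}$$

**Lemma 14.** *If $u_1,u_2,\ldots$ are cheap, Expert and Nature can guarantee that Expert is adequate and that for every $k$ there is $T\geqslant k$ with $|S_T|\geqslant u_k(T)$.*

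**Proof.** The play is divided into non-empty stages. Stage $k$ will end at a trial $T$ with $|S_T|\geqslant u_k(T)$.

Suppose stage $k$ begins after trial $n$. Put $\varepsilon=2^{-k}/(3n+2)$ and choose $c,a$ as in (14) for $u_k$. Notice that $a<f(c)\leqslant c\leqslant\varepsilon$. Since $a<f(c)$, there are $s$ and $\gamma$ such that every $\gamma'$ has a reply $\omega$ with

$$\lambda(\omega,\gamma)-\lambda(\omega,\gamma')<sc(\omega-\gamma)-a. \tag{15}$$

In the first part of the stage, Expert predicts $\gamma$ and Nature replies to Learner according to (15). They stop at the first $T>n$ at which $|S_T|\geqslant u_k(T)$ or $G_T\leqslant0$.

At every trial $T$ of this part, including the last, $|S_{T-1}|\leqslant n+u_k(T)$. Hence $|S_T-S_n|\leqslant u_k(T)+2n+1$, and (14) and (15) give

$$G_T-G_n\leqslant c\bigl(u_k(T)+2n+1\bigr)-a(T-n)\leqslant(3n+2)\varepsilon-\frac{aT}2=2^{-k}-\frac{aT}2.$$

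So the first part is finite and increases $G$ by at most $2^{-k}$. If it ends with $|S_T|\geqslant u_k(T)$, the stage is over.

Otherwise it ends with $G_T\leqslant0$, and the stage has a second part. Taking $\gamma'=\gamma$ in (15), we find $\omega^*$ with $|\omega^*-\gamma|>a/c$. Expert and Nature repeat $\gamma$ and $\omega^*$ until $|S_T|\geqslant u_k(T)$. This happens eventually, because $u_k(T)\leqslant\varepsilon/c+aT/(2c)$.

If infinitely many stages have a second part, then $G_T\leqslant0$ infinitely often. If only finitely many do, the values of $G$ at the ends of the stages are bounded above. In both cases Expert is adequate. □

### 7.4. Proof of Theorem 3

Suppose $f(c)=o(c)$. Put $h(c)=c+f(c)/c$ for $c>0$. Since $h(c)\to0$ as $c\to0$, Lemma 13 applies with a small enough $c_0$ and with (12) as $\Pi$. If Expert is adequate, (13) gives $\sum_tc_t^2<\infty$, and so $m_t\to0$. By (12), $Y_T=o(T)$. Therefore $S_T=Y_T+\sum_{t\leqslant T}m_t=o(T)$.

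Otherwise there is $\delta>0$ such that $f(c)>\delta c$ for arbitrarily small $c$. Taking $a=\delta c$ shows that $u(T)=\delta T/2$ is cheap. Apply Lemma 14 with $u_k=u$ for all $k$. □

### 7.5. Proof of Theorems 4, 7 and 8

**Proof of Theorem 7(a).** Define $\tau(c)$ by $b(\tau(c))=1/c$. By assumption, there is $C>0$ such that $f(c)<C/\tau(c)$ for all small $c$. The function

$$h(c)=\frac C{c\,\tau(c)}=C\,\frac{b(\tau(c))}{\tau(c)}$$

tends to $0$ as $c\to0$. So Lemma 13 applies with a small enough $c_0$ and with (12) as $\Pi$. Consider a play in which Expert is adequate.

We claim that

$$\mu_T:=\sum_{t=1}^T|m_t|=o(b(T)). \tag{16}$$

Trials with $c_t=0$ contribute nothing, and we omit them. For the others put $\tau_t=\tau(|c_t|)$. Then $|m_t|=2Cb(\tau_t)/\tau_t$, and (13) says that $\sum_t1/\tau_t<\infty$.

Since $b(t)$ increases and $b(t)/t$ decreases,

$$\frac{b(\tau)}\tau\leqslant b(v)\Bigl(\frac1v+\frac1\tau\Bigr)\qquad\text{for all }\tau,v>0.$$

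Take $v=kT$ with $k\geqslant1$ and use (4). For every $n<T$,

$$\mu_T\leqslant n+2Ck^\beta b(T)\Bigl(\frac1k+\sum_{t>n}\frac1{\tau_t}\Bigr).$$

Divide by $b(T)$ and let $T\to\infty$, then $n\to\infty$, then $k\to\infty$. As $\beta<1$, this proves (16).

Now $|S_T-Y_T|\leqslant\mu_T=o(b(T))$. The triangle inequality in $\mathbb R^T$ and the bound $|m_t|\leqslant1$ give

$$\bigl|\sqrt{V_T}-A_T\bigr|\leqslant\Bigl(\sum_{t=1}^Tm_t^2\Bigr)^{1/2}\leqslant\sqrt{\mu_T}=O(T^{\beta/2}).$$

Hence $\sqrt{2V_T\ln\ln T}=A_T\sqrt{2\ln\ln T}+o(\sqrt T)$. Since $\sqrt T/b(T)$ is positive and bounded, the first relation in (12) remains true with $b(T)$ in the denominator. This yields (5).

For (6), we use the identity

$$x_t^2=\gamma_t(1-\gamma_t)+(1-2\gamma_t)x_t-\omega_t(1-\omega_t).$$

It gives $V_T\leqslant D_T+W_T$, where $W_T=\sum_{t\leqslant T}(1-2\gamma_t)x_t$, with equality for binary outcomes. By (12) and (16), $W_T=O(\sqrt{T\ln\ln T}+T^\beta)$. Consequently,

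$$\sqrt{2V_T\ln\ln T}-\sqrt{2D_T\ln\ln T}\leqslant\sqrt{2|W_T|\ln\ln T}=o(\sqrt T),$$

and for binary outcomes the same bound holds for the absolute value of the left-hand side. Both assertions about (6) now follow from (5). □

**Proof of Theorem 7(b).** By Lemma 14, it suffices to show that $u_k(T)=kb(T)$ is cheap for each $k$. Fix $k$ and $\varepsilon$, and let $c=1/b(t)$. By (4), $cb(T)\leqslant\sqrt{T/t}+T/t$. Therefore

$$c\,u_k(T)\leqslant\varepsilon+\Bigl(\frac{k^2}{4\varepsilon}+k\Bigr)\frac Tt.$$

This is (14) with $a=2(k^2/(4\varepsilon)+k)/t$. Since $\limsup_{t\to\infty}tf(1/b(t))=\infty$, we can choose $t$ so that $c\leqslant\varepsilon$ and $a<f(c)$. □

**Proof of Theorem 4.** By (3), Theorem 7(a) applies with $b(t)=\sqrt t$. □

**Proof of Theorem 8.** Take $b(t)=\sqrt{t\ln\ln\max(t,16)}$. For $c=1/b(t)$ we have $c^2\ln\ln(1/c)\sim1/t$ as $t\to\infty$. So (7) is equivalent to the hypothesis of Theorem 7(a). If it holds, (6) and $D_T\leqslant T/4$ give (1). If it fails, Theorem 7(b) applies. □

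### 7.6. Proof of Proposition 5

Increasing $r$ if necessary, assume $r(T)\geqslant T^{1/4}$. Choose $0=T_0<T_1<\cdots$ such that $T_k\geqslant2T_{k-1}$ and $r(T_k)\leqslant4^{-k}\sqrt{T_k}$ for $k\geqslant1$. For $T_{k-1}<t\leqslant T_k$ let

$$\omega_t=1,\qquad\gamma_t=1-2^{-k}/\sqrt{T_k}.$$

Then $G_T\leqslant V_T\leqslant\sum_k4^{-k}<1$. So Expert is adequate and $\sqrt{2V_T\ln\ln T}=o(r(T))$. On the other hand, $S_{T_k}\geqslant2^{-k-1}\sqrt{T_k}\geqslant2^{k-1}r(T_k)$. □

### 7.7. Proof of Theorem 9

We first record the standard bound for the Aggregating Algorithm [9], adjusted to our definition of $\Sigma$.

**Lemma 15.** *Let the game be mixable with parameter $\eta$. Suppose that at most countably many strategies $\mathcal L_j$ have positive weights $p_j$ summing to $1$, and that they make only finitely many distinct predictions at each trial. Then Learner can guarantee, for all $j$ and $T$,*

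$$\mathrm{Loss}_T(\mathrm{Learner})\leqslant\mathrm{Loss}_T(\mathcal L_j)+\frac1\eta\ln\frac1{p_j}+1.$$

**Proof.** At trial $t$ let $\gamma_j$ be the prediction of $\mathcal L_j$, and let $w_j$ be proportional to $p_je^{-\eta\mathrm{Loss}_{t-1}(\mathcal L_j)}$ with $\sum_jw_j=1$. By mixability,

$$F_t=-\frac1\eta\ln\sum_jw_je^{-\eta\lambda_{\gamma_j}}\in\Sigma.$$

Learner chooses $\gamma$ with $\lambda_\gamma\leqslant F_t+2^{-t}$. The sum $\sum_{t\leqslant T}F_t(\omega_t)$ telescopes to $-\eta^{-1}\ln\sum_jp_je^{-\eta\mathrm{Loss}_T(\mathcal L_j)}$, which gives the bound. □

For the rest of this subsection let $\lambda\leqslant B$, where $B>0$. Write $L_T^{(i)}$ for the loss of Expert $i$, and

$$Z_T=L_T^{(1)}-L_T^{(2)}=G_T^{(1)}-G_T^{(2)}$$

for the lead of Expert 2. As usual, $z^+=\max(z,0)$. The next lemma shows that a learner who can enforce agreement can also capture a fixed share of this lead at bounded risk.

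**Lemma 16.** *Suppose $\Gamma$ has at least two points and Learner can guarantee* (9). *Then there are $\alpha\in(0,1]$, $C>0$ and a strategy $\mathcal M$ that guarantees*

$$G_T^{(1)}\geqslant\alpha Z_T^+-C\qquad\text{for all }T. \tag{17}$$

**Proof.** Choose $d_0>0$ so that every prediction is at distance at least $d_0$ from some other prediction. Fix a strategy $\mathcal L$ guaranteeing (9). A *history* is a finite sequence of triples $(\gamma_t^{(1)},\gamma_t^{(2)},\omega_t)$. With Learner following $\mathcal L$, the quantities $G^{(i)}$ and $Z$ are functions of the history. Call a history *$i$-safe* if $G^{(i)}$ is bounded below on the set of its extensions, which includes the history itself.

Some history is 1-safe or 2-safe. Otherwise we could build a play by repeating three steps forever: extend the history to make $G^{(1)}\leqslant0$, extend it to make $G^{(2)}\leqslant0$, and add a trial at which the experts differ by at least $d_0$. This play would violate (9). Interchanging the roles of the experts in $\mathcal L$ if necessary, let $p$ be a 1-safe history.

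We claim that there are an extension $q$ of $p$ and numbers $\delta,R>0$ such that every extension $q'$ of $q$ satisfies

$$Z(q')-Z(q)\geqslant R\ \Rightarrow\ G^{(1)}(q')-G^{(1)}(q)\geqslant\delta. \tag{18}$$

Suppose not. Fix an outcome $\omega^*$, put $q_0=p$, and construct $q_k$ from $q_{k-1}$ as follows. The failure of (18) for $q=q_{k-1}$, $\delta=2^{-k}$ and a large enough $R$ gives an extension $q'$ with

$$G^{(1)}(q')<G^{(1)}(q_{k-1})+2^{-k},\qquad G^{(2)}(q')<G^{(2)}(q_{k-1})+2^{-k}-R\leqslant0.$$

Obtain $q_k$ by adding one trial to $q'$. At this trial Expert 1 minimizes $\lambda(\omega^*,\cdot)$ to within $2^{-k}$, Expert 2 differs from her by at least $d_0$, and the outcome is $\omega^*$. The trial increases $G^{(1)}$ by at most $2^{-k}$. Thus $G^{(1)}(q_k)\leqslant G^{(1)}(p)+2$ for all $k$, and $G^{(2)}\leqslant0$ infinitely often. The resulting play violates (9), which proves the claim.

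The strategy $\mathcal M$ divides the play into rounds. In each round it follows $\mathcal L$ as if the history preceding the round had been $q$. A round ends as soon as $Z$ has grown by at least $R$ since its beginning.

By (18), each completed round increases $G^{(1)}$ by at least $\delta$, and it increases $Z$ by at most $R+B$. Since $q$ is 1-safe, an unfinished round decreases $G^{(1)}$ by at most a constant $C_0\geqslant0$. So if $n$ rounds have been completed by trial $T$, then

$$G_T^{(1)}\geqslant n\delta-C_0,\qquad Z_T\leqslant(n+1)(R+B).$$

This gives (17) with $\alpha=\min(1,\delta/(R+B))$ and $C=C_0+\delta$. □

**Lemma 17.** *If some strategy $\mathcal M$ guarantees* (17), *the game is mixable.*

**Proof.** *Step 1: $\Sigma$ is convex.* Let $\mathcal M_0$ copy Expert 1, and let $\mathcal M_{k+1}$ be $\mathcal M$ run with $\mathcal M_k$ in place of Expert 1. By (17), the losses $N_k=\mathrm{Loss}_T(\mathcal M_k)$ satisfy

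$$N_{k+1}\leqslant N_k+C,\qquad N_{k+1}-L_T^{(2)}\leqslant(1-\alpha)\bigl(N_k-L_T^{(2)}\bigr)+C.$$

By induction,

$$N_k\leqslant\min\bigl(L_T^{(1)},L_T^{(2)}\bigr)+(1-\alpha)^kBT+kC. \tag{19}$$

Suppose a convex combination $F$ of $\lambda_{\gamma_1}$ and $\lambda_{\gamma_2}$ does not belong to $\Sigma$. Then, for some $\varepsilon>0$, every $\gamma$ has a reply $\omega$ with $\lambda(\omega,\gamma)>F(\omega)+\varepsilon$. Let the experts always predict $\gamma_1$ and $\gamma_2$, and let Nature use these replies against $\mathcal M_k$. Then $N_k\geqslant\min(L_T^{(1)},L_T^{(2)})+\varepsilon T$. This contradicts (19) when $(1-\alpha)^kB<\varepsilon$ and $T$ is large. So all such combinations belong to $\Sigma$, and convexity follows from the definition of $\Sigma$.

*Step 2: a non-linear operation preserving $\Sigma$.* For $z\in\mathbb R$, let $U(z)$ be the infimum of those $v$ for which Learner can guarantee

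$$v+G_T^{(1)}\geqslant\alpha(z+Z_T)^+\qquad\text{for all }T\geqslant0.$$

Then $U$ is non-decreasing and 1-Lipschitz, and $\alpha z^+\leqslant U(z)\leqslant\alpha z^++C$ by (17).

Take a strategy that works for $v=U(z)+\varepsilon$, and let $\gamma$ be its first move when the experts predict $\gamma_1,\gamma_2$. Its continuation after an outcome $\omega$ shows that

$$U(z)+\varepsilon+\lambda(\omega,\gamma_1)-\lambda(\omega,\gamma)\geqslant U\bigl(z+\lambda(\omega,\gamma_1)-\lambda(\omega,\gamma_2)\bigr).$$

Hence

$$F_1+U(z)-U(z+F_1-F_2)\in\Sigma \tag{20}$$

for $F_i=\lambda_{\gamma_i}$. The expression in (20) is non-decreasing in both $F_1$ and $F_2$, and it grows by $\varepsilon$ when both grow by $\varepsilon$. Therefore (20) holds for all $F_1,F_2\in\Sigma$.

Let $\tilde U$ be the convolution of $U$ with a smooth, compactly supported probability density. Then (20) also holds with $\tilde U$ in place of $U$. Indeed, since $U$ is Lipschitz, the new expression is a uniform limit of finite convex combinations of the old ones.

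*Step 3: curvature.* The smooth function $\tilde U$ is non-negative and unbounded above on $\mathbb R$, so it is not concave. Choose $z$ with $\tilde U''(z)>0$. There are $\kappa_0>0$ and $\sigma\in(0,1]$ such that

$$\tilde U(z+v)+\tilde U(z-v)-2\tilde U(z)\geqslant2\kappa_0v^2\qquad(|v|\leqslant\sigma B).$$

Let $F_1,F_2\in\Sigma$ take values in $[0,B]$, and put $\bar F=(F_1+F_2)/2$ and $\Delta=F_1-F_2$. By convexity, the two functions $\bar F\pm\sigma\Delta/2$ belong to $\Sigma$. Apply (20), with $\tilde U$, to this pair in both orders, and average the results. This gives

$$\bar F-\kappa_0\sigma^2\Delta^2\in\Sigma.$$

Put $\eta=8\kappa_0\sigma^2$. Since $\ln\cosh v\leqslant v^2/2$,

$$-\frac1\eta\ln\frac{e^{-\eta F_1}+e^{-\eta F_2}}2=\bar F-\frac1\eta\ln\cosh\frac{\eta\Delta}2\geqslant\bar F-\kappa_0\sigma^2\Delta^2.$$

So the left-hand side belongs to $\Sigma$. This extends to arbitrary $F_1,F_2\in\Sigma$ by monotonicity, because $\min(F_i,B)$ belongs to $\Sigma$ and takes values in $[0,B]$.

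By iteration, $-\eta^{-1}\ln(we^{-\eta F_1}+(1-w)e^{-\eta F_2})\in\Sigma$ for all dyadic $w\in(0,1)$. This function depends continuously on $w\in(0,1)$ in the uniform metric, so the same is true for all $w\in(0,1)$. □

**Proof of Theorem 9, "only if".** If $\Gamma$ is a single point, all the conditions hold trivially. Otherwise, since (8) implies (9), Lemmas 16 and 17 show that the game is mixable and $\Sigma$ is convex. In particular, $J\geqslant0$.

Use Lemma 15 to merge Learner's strategy with the two strategies that copy the experts. The new strategy loses at most a constant more than the old one, so it guarantees the same implication. In addition, it keeps $G^{(1)}$ and $G^{(2)}$ bounded below. Against it, both experts are therefore adequate whenever $G^{(1)}+G^{(2)}$ is bounded above.

By the definition of $J$, if the experts predict $\gamma_1,\gamma_2$ and $J(\gamma_1,\gamma_2)<a$, Nature can make the increment of $(G^{(1)}+G^{(2)})/2$ less than $a$.

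Suppose the condition on $J$ in (a) fails. For each $k$ there is a pair of predictions, at some distance $d_k$, with $J<2^{-k}d_k^2$. Since $J\geqslant0$, we have $d_k>0$. Let the experts play the $k$th pair $\lceil d_k^{-2}\rceil\leqslant2d_k^{-2}$ times, for $k=1,2,\ldots$ in turn. Nature can keep $(G^{(1)}+G^{(2)})/2\leqslant2$, while the series in (8) diverges. This is a contradiction.

Suppose the condition on $J$ in (b) fails for some $\delta$. At trial $t$ let the experts play a pair at distance at least $\delta$ with $J<2^{-t}$. Nature can keep $(G^{(1)}+G^{(2)})/2\leqslant1$, which contradicts (9). □

**Proof of Theorem 9, "if".** We follow [4, Propositions 5 and 6]. Under either condition $J\geqslant0$, and the failure of the corresponding form of agreement implies $\sum_tJ(\gamma_t^{(1)},\gamma_t^{(2)})=\infty$. Let $\mathcal L$ attain the supremum in the definition of $J$ to within $2^{-t}$ at trial $t$. If agreement fails, the gain of $\mathcal L$ over at least one expert, say Expert $i$, is unbounded above.

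For $j\in\{1,2\}$ and $k\geqslant1$, let $\mathcal L_{j,k}$ follow $\mathcal L$ until its gain over Expert $j$ reaches $2^k$, and copy Expert $j$ afterwards. These strategies make at most three distinct predictions at each trial. Merge them by Lemma 15 with weights $2^{-k-1}$. If agreement fails, then for every $k$

$$\liminf_{T\to\infty}G_T^{(i)}\geqslant2^k-\frac{(k+1)\ln2}\eta-1.$$

So Expert $i$ is not adequate. □

### 7.8. Proof of Proposition 10

Fix $s$ and $\gamma$, and put $g(\omega)=sc(\omega-\gamma)-\lambda(\omega,\gamma)$. Since $\lambda\geqslant0$, every $\gamma'$ satisfies $\sup_\omega(g(\omega)+\lambda(\omega,\gamma'))\geqslant\max g$. If $\gamma'$ maximizes $g$ on $[0,1]$, then

$$g(\omega)+\lambda(\omega,\gamma')=g(\gamma')+g'(\gamma')(\omega-\gamma')\leqslant\max g.$$

This proves (10).

Write $d=|\omega-\gamma|$. Assume (11), and let $c\leqslant1$. If $d\leqslant c$, then $cd-\lambda(\omega,\gamma)\leqslant c^2$. If $d>c$, then

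$$cd-\lambda(\omega,\gamma)\leqslant cd-\frac{\kappa d^2}{\ell(c)}\leqslant\frac{c^2\ell(c)}{4\kappa}.$$

Hence (7) holds.

Conversely, (7) gives $f(c)\leqslant Cc^2\ell(c)$ on $(0,1]$ for some $C$. For $d>0$ take $c=\theta d/\ell(d)$, where $\theta\in(0,1]$. Since $16/c\leqslant(16/d)^2/\theta$,

$$\ell(c)\leqslant\bigl(1+\ln(2+\ln(1/\theta))\bigr)\ell(d).$$

So we can fix $\theta$, independently of $d$, small enough that $Cc\,\ell(c)\leqslant d/2$. By (10),

$$\lambda(\omega,\gamma)\geqslant cd-f(c)\geqslant\frac{cd}2=\frac{\theta d^2}{2\ell(d)},$$

which is (11). □

## 8. Further research

Our proof that agreement requires mixability uses the boundedness of the loss function, and we do not know the exact criterion for unbounded losses.

For scales with $\sqrt{t\ln\ln t}=O(b(t))$, Theorem 7 shows that its condition on the fee is necessary and sufficient for (5). For smaller scales the conclusion of part (b) is compatible with (5). It therefore remains open whether $f(c)=O(c^2)$ is necessary for (2).

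Finally, our strategies are not required to be computable. It would be natural to look for versions of these criteria in terms of the randomness notions of [10, Section 7].
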